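# A Short Convergence Proof for a Constraint-Reduced MPC Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem of Laiu and Tits for their constraint-reduced Mehrotra predictor–corrector algorithm. The algorithm, the assumptions and the class of constraint-selection rules are unchanged. One argument by contradiction yields both convergence to the solution set and finite termination. One estimate for a single iteration yields both convergence of the multipliers and their second theorem, on the local q-quadratic rate. The analysis consists of a few elementary inequalities, one lemma and two propositions.

## 1 Introduction

This paper concerns the convex quadratic program (CQP)
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x):=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax\ge b, \tag{P}
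$$
where $H\succeq0$ is symmetric and $A$ has rows $a_1^T,\dots,a_m^T$, with $m>0$. Writing $s:=Ax-b$ and $S:=\operatorname{diag}(s)$, a point $x$ solves (P) exactly when some $\lambda\in\mathbb R^m$ satisfies the Karush–Kuhn–Tucker (KKT) conditions
$$
A^T\lambda=\nabla f(x),\qquad S\lambda=0,\qquad s\ge0,\qquad\lambda\ge0. \tag{1}
$$

When $m\gg n$, an interior-point method can save much of its work by building each search direction from a small *working set* of constraints. Tits, Absil and Woessner [8] analyzed this idea for primal–dual methods in linear optimization, and Jung, O'Leary and Tits [2] carried it over to CQP. In the linear case, it was combined with Mehrotra's predictor–corrector (MPC) method [5] in [11] and with regularization in [12].

Algorithm CR-MPC of Laiu and Tits [3] brings these developments together. The main result of [3] is a global convergence theorem, valid for a whole class of working-set rules, and a second theorem gives the local rate. The proof of the first occupies eleven lemmas and two propositions. That of the second takes seven more lemmas and a proposition. Several of the lemmas are quoted from earlier work or have their proofs omitted. The sequel [4] invokes the global theorem without reproving it, and we know of no other proof.

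The present paper proves both theorems in full by a shorter route. The savings come from the following observations.

- If neither primal–dual sequence of the algorithm accumulates at a KKT point, then the dual iterates are bounded away from zero along the *entire* sequence. Refuting this one hypothesis gives convergence and termination together. The arguments of [3] that pass between subsequences at iterations $k$, $k-1$ and $k-2$ are not needed.
- A single inequality, (11) below, bounds both step lengths and excludes non-optimal stationary points.
- Before clipping, the dual update is a convex combination. By induction, the active multipliers therefore stay away from zero, whatever the dual step length is.
- Given this lower bound, one estimate for a single iteration gives both dual convergence and the quadratic rate. No comparison with the unreduced or the unregularized Newton step is made.

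Several ingredients are borrowed. Descent of $f$, step-length bounds derived from lower bounds on the multipliers, a common multiplier for all limit points, and growth of a slack whose multiplier is negative all appear in [3], following Tits and Zhou [9]. A similar sign argument goes back to Dikin (see [10]). The multiplier function in Lemma 1 is of the type introduced by Glad and Polak [1]. The argument about sequences with vanishing increments is due to Ostrowski [6], and (16) is the usual error identity for Newton's method.

Section 2 states the algorithm and the results, Section 3 concludes, and the proofs are in the appendices.

The feasible, strictly feasible and optimal sets of (P) are denoted by $\mathcal F_P$, $\mathcal F_P^o$ and $\mathcal F_P^*$, and $\mathcal F^*$ is the set of pairs $(x,\lambda)$ satisfying (1). A feasible $x$ is *stationary* if the two equations in (1) hold for some $\lambda$, of any sign, called a *multiplier* of $x$. The active set is $\mathcal A(x):=\{i:s_i=0\}$. A subscript $Q$ selects the components, rows or diagonal entries indexed by $Q$. We write $\Lambda:=\operatorname{diag}(\lambda)$, $[v]_+:=\max\{v,0\}$ and $[v]_-:=\min\{v,0\}$. Norms are Euclidean; other choices change only the constants.

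## 2 The Constraint-Reduced MPC Iteration

### 2.1 Algorithm CR-MPC

Violation of (1) is measured by
$$
E(x,\lambda):=\big\|\big(\nabla f(x)-A^T\lambda,\ \min\{|s|,|\lambda|\}\big)\big\|, \tag{2}
$$
where the minimum is componentwise. For $x\in\mathcal F_P$ and $\lambda\ge0$, it vanishes exactly on $\mathcal F^*$.

**Parameters.** $\varepsilon\ge0$, $\tau\in[0,1)$, $\omega,\varkappa\in(0,1)$, $\nu\ge2$, $0<\underline\lambda<\lambda^{\max}$, $\bar E>0$, and a symmetric $R\succeq0$ with $H+R\succ0$.

**Initialization.** $x\in\mathcal F_P^o$, $\lambda>0$, $\tilde\lambda:=\lambda$.

**Step 1.** Stop if $\nabla f(x)=0$ or $\min\{E(x,\lambda),E(x,[\tilde\lambda]_+)\}<\varepsilon$.

**Step 2.** Choose $Q\subseteq\{1,\dots,m\}$. Put $\varrho:=\min\{1,E(x,\lambda)/\bar E\}$, $W:=H+\varrho R$ and $M:=W+\sum_{i\in Q}(\lambda_i/s_i)a_ia_i^T$.

**Step 3 (predictor).** Compute
$$
\Delta x^{\rm a}:=-M^{-1}\nabla f(x),\quad \Delta s^{\rm a}:=A\Delta x^{\rm a},\quad \Delta\lambda_i^{\rm a}:=-\lambda_i-\lambda_i\Delta s_i^{\rm a}/s_i\ \ (i\in Q). \tag{3}
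$$
Let $\alpha^{\rm a}$ be the largest $\alpha\in[0,1]$ with $s+\alpha\Delta s^{\rm a}\ge0$ and $\lambda_Q+\alpha\Delta\lambda_Q^{\rm a}\ge0$. Put $\sigma:=(1-\alpha^{\rm a})^3$ and $\mu:=s_Q^T\lambda_Q/|Q|$, with $\mu:=0$ if $Q=\emptyset$.

**Step 4 (corrector).** Solve
$$
W\Delta x^{\rm c}=A_Q^T\Delta\lambda_Q^{\rm c},\quad \Delta s^{\rm c}=A\Delta x^{\rm c},\quad s_i\Delta\lambda_i^{\rm c}+\lambda_i\Delta s_i^{\rm c}=\sigma\mu-\Delta s_i^{\rm a}\Delta\lambda_i^{\rm a}\ \ (i\in Q). \tag{4}
$$

**Step 5 (mixing).** Let $\gamma_1$ be the largest $\gamma'\in[0,1]$ such that
$$
f(x)-f(x+\Delta x^{\rm a}+\gamma'\Delta x^{\rm c})\ge\omega\big(f(x)-f(x+\Delta x^{\rm a})\big).
$$
Put $\gamma:=0$ if $Q=\emptyset$, and otherwise
$$
\gamma:=\min\Big\{\gamma_1,\ \frac{\tau\|\Delta x^{\rm a}\|}{\|\Delta x^{\rm c}\|},\ \frac{\tau\|\Delta x^{\rm a}\|}{\sigma\mu}\Big\}, \tag{5}
$$
where a quotient with zero denominator is $+\infty$. Put
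$$
(\Delta x,\Delta s,\Delta\lambda_Q):=(\Delta x^{\rm a},\Delta s^{\rm a},\Delta\lambda^{\rm a}_Q)+\gamma(\Delta x^{\rm c},\Delta s^{\rm c},\Delta\lambda^{\rm c}_Q).
$$
Let $\tilde\lambda^+$ equal $\lambda+\Delta\lambda$ on $Q$ and zero elsewhere.

**Step 6 (step lengths).** With $\bar\alpha_{\rm p}:=\sup\{\alpha:s+\alpha\Delta s\ge0\}$, put
$$
\alpha_{\rm p}:=\min\{1,\max\{\varkappa\bar\alpha_{\rm p},\ \bar\alpha_{\rm p}-\|\Delta x\|\}\}.
$$
Define $\alpha_{\rm d}$ by the same formula from $\bar\alpha_{\rm d}:=\sup\{\alpha:\lambda_Q+\alpha\Delta\lambda_Q\ge0\}$.

**Step 7 (update).** Put $x^+:=x+\alpha_{\rm p}\Delta x$, $s^+:=Ax^+-b$, $\chi:=\|\Delta x^{\rm a}\|^\nu+\|[\lambda_Q+\Delta\lambda_Q^{\rm a}]_-\|^\nu$, and
$$
\lambda_i^+:=\max\big\{\min\{\hat\lambda_i,\lambda^{\max}\},\ \min\{\chi,\underline\lambda\}\big\},\qquad
\hat\lambda_i:=\begin{cases}\lambda_i+\alpha_{\rm d}\Delta\lambda_i,&i\in Q,\\ \mu^+/s_i^+,&i\notin Q.\end{cases} \tag{6}
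$$
Here $\mu^+:=(s_Q^+)^T\lambda_Q^+/|Q|$, with $\mu^+:=0$ if $Q=\emptyset$.

Section 2.1 of [3] takes $\gamma=1$ whenever $\Delta x^{\rm c}=0$. The remark at the end of Appendix B covers that convention as well.

The iteration is well defined. Since $s,\lambda>0$, we have $\varrho>0$ and $M\succeq W\succeq\varrho(H+R)\succ0$, and (4) reduces to a system with matrix $M$. If Step 1 does not stop, then $\Delta x^{\rm a}\neq0$, so $\chi>0$ and, as $\tau<1$, $\Delta x\ne0$. Hence $\alpha_{\rm p}<\bar\alpha_{\rm p}$, $s^+>0$, and
$$
0<\min\{\chi,\underline\lambda\}\le\lambda_i^+\le\lambda^{\max}\quad\text{for all }i. \tag{7}
$$
An index $k$ marks the quantities of iteration $k$.

### 2.2 Admissible Constraint-Selection Rules

As in [3], the choice of $Q$ is restricted only by the following condition.

**Condition CSR.**

(i) If $\{(x^k,\lambda^k)\}$ is bounded away from $\mathcal F^*$ and $x^k\to x'$ along a subsequence, then $\mathcal A(x')\subseteq Q_k$ for all large $k$ in that subsequence.

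(ii) If $\mathcal F^*$ consists of a single, strictly complementary pair $(x^*,\lambda^*)$ and $x^k\to x^*$, then $\mathcal A(x^*)\subseteq Q_k$ for all large $k$.

### 2.3 Convergence Properties

The assumptions are also those of [3].

**Assumption 1.** $\mathcal F_P^o\ne\emptyset$, and $\mathcal F_P^*$ is nonempty and bounded.

**Assumption 2.** The vectors $a_i$, $i\in\mathcal A(x)$, are linearly independent whenever $x$ is stationary.

**Assumption 3.** Problem (P) has a unique solution $x^*$, with a unique KKT multiplier $\lambda^*$, and this pair satisfies strict complementarity and the second-order sufficient condition.

Under Assumption 3 we write $\mathcal I:=\mathcal A(x^*)$ and $\xi_i^*:=\min\{\lambda_i^*,\lambda^{\max}\}$. Thus $\lambda^*_{\mathcal I}>0$, and $p^THp>0$ for every $p\ne0$ with $A_{\mathcal I}p=0$. Moreover, $A_{\mathcal I}$ has full row rank, since otherwise a small perturbation of $\lambda_{\mathcal I}^*$ along a null vector of $A_{\mathcal I}^T$ would give a second KKT multiplier.

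**Theorem 1** ([3, Theorem 1]). *Let Condition CSR and Assumptions 1 and 2 hold. If $\varepsilon=0$ and the algorithm never stops, then:*

*(i) the distance from $x^k$ to $\mathcal F_P^*$ tends to zero;*

*(ii) under Assumption 3, $(x^k,\tilde\lambda^k)\to(x^*,\lambda^*)$ and $\lambda^k\to\xi^*$;*

*(iii) under Assumption 3, $\mathcal I\subseteq Q_k$ for all large $k$.*

*If instead $\varepsilon>0$, then:*

*(iv) the algorithm stops after finitely many iterations.*

**Theorem 2** ([3, Theorem 2]). *Let Assumption 3 hold, with $\lambda_i^*\le\lambda^{\max}$ for all $i$. There are $\rho,C>0$ such that every iteration with $\|(x-x^*,\lambda-\lambda^*)\|<\rho$ and $Q\supseteq\mathcal I$ satisfies*
$$
\|x^+-x^*\|+\|\tilde\lambda^+-\lambda^*\|+\|\lambda^+-\lambda^*\|\le C\|(x-x^*,\lambda-\lambda^*)\|^2 .
$$

**Corollary 1.** *In the setting of Theorem 1(ii), if $\lambda_i^*\le\lambda^{\max}$ for all $i$, then $(x^k,\lambda^k)\to(x^*,\lambda^*)$ q-quadratically, with a constant that does not depend on the initial point.*

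In [3], the last two results are stated with the strict inequality $\lambda_i^*<\lambda^{\max}$.

## 3 Conclusion

The convergence theory of Algorithm CR-MPC reduces to two facts: one of its primal–dual sequences accumulates at a KKT point (Proposition 1), and a single iteration near $x^*$ obeys estimate (15) (Proposition 2). The proof also shows that the third safeguard in (5) is not needed for convergence. It does not settle whether Assumption 2 can be dropped, as the experiments reported in [3, 4] suggest.

## Appendix

We first collect some facts about one iteration. Put
$$
d:=\Delta x^{\rm a},\qquad t_i:=\Delta s_i^{\rm a}/s_i,\qquad \tilde y:=\tilde\lambda^+,
$$
and let $y$ equal $\lambda+\Delta\lambda^{\rm a}$ on $Q$ and zero elsewhere. Thus $\chi=\|d\|^\nu+\|[y]_-\|^\nu$ and $\tilde y^k=\tilde\lambda^{k+1}$. By (5),
$$
\|\Delta x-d\|\le\tau\|d\|,\qquad 0\le\gamma\sigma\mu\le\tau\|d\|. \tag{8}
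$$

*The linear equations.* From (3) and (4),
$$
A^Ty=\nabla f(x)+Wd,\qquad A^T\tilde y=\nabla f(x)+W\Delta x, \tag{9}
$$
$$
s_iy_i+\lambda_i\Delta s_i^{\rm a}=0,\qquad s_i\tilde y_i+\lambda_i\Delta s_i=\gamma(\sigma\mu-\Delta s_i^{\rm a}\Delta\lambda_i^{\rm a})\qquad(i\in Q). \tag{10}
$$
In particular, $y_i=-\lambda_it_i$ and $\Delta\lambda_i^{\rm a}=-\lambda_i(1+t_i)$ on $Q$. Dividing the second equation in (10) by $s_i\lambda_i$ and dropping the nonnegative centering term gives
$$
\frac{\Delta s_i}{s_i}+\frac{\tilde y_i}{\lambda_i}\ \ge\ \gamma\,t_i(1+t_i)\qquad(i\in Q). \tag{11}
$$

*The ratio tests.* Let $\theta\ge0$. If $-\Delta s_i/s_i\le1+\theta$ for all $i$, then $\bar\alpha_{\rm p}\ge1/(1+\theta)\ge1-\theta$, so
$$
\alpha_{\rm p}\ge\max\Big\{\frac{\varkappa}{1+\theta},\ 1-\theta-\|\Delta x\|\Big\}. \tag{12}
$$
The same bound holds for $\alpha_{\rm d}$ if $-\Delta\lambda_i/\lambda_i=1-\tilde y_i/\lambda_i\le1+\theta$ on $Q$. Likewise, $\alpha^{\rm a}\ge1-\theta$ if every $t_i$ lies in $[-1-\theta,\theta]$.

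*Descent.* Since $M\succeq W\succeq H$,
$$
f(x)-f(x+d)=d^TMd-\tfrac12d^THd\ge\tfrac12d^TWd\ge0.
$$
The inequality defining $\gamma_1$ therefore holds at $0$ as well as at $\gamma_1$. By convexity of $f$ it holds at $\gamma$. Using convexity again,
$$
f(x)-f(x^+)\ge\alpha_{\rm p}\big(f(x)-f(x+\Delta x)\big)\ge\tfrac\omega2\,\alpha_{\rm p}\,d^TWd. \tag{13}
$$

All iterates thus lie in $L:=\{x\in\mathcal F_P:f(x)\le f(x^0)\}$. If a closed proper convex function has one nonempty bounded sublevel set, then all its sublevel sets are bounded [7, Corollary 8.7.1]. So under Assumption 1 the sublevel sets of $f$ in $\mathcal F_P$, including $L$, are compact. The sequences $\{\lambda^k\}$ and $\{W_k\}$ are bounded by construction.

## A Proof of Theorem 1(i), (iii) and (iv)

In this appendix Assumptions 1 and 2 hold, and the algorithm, run with any $\varepsilon\ge0$, is supposed not to stop. We first show that when $d$ is small, $y$ and $\tilde y$ are close to a function of $x$ alone.

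**Lemma 1.** *There is a continuous map $u:\mathcal F_P\to\mathbb R^m$ with the following properties.*

*(i) The multiplier of a stationary point $x$ is $u(x)$, and $u$ takes finitely many values on the set of stationary points.*

*(ii) Over any set of iterations on which $d^k$ is bounded, $y^k-u(x^k)$ and $\tilde y^k-u(x^k)$ are $O(\|d^k\|)$.*

*(iii) If $(x^k,d^k)\to(\hat x,0)$ along a subsequence, then $\hat x$ is stationary.*

*Proof.* Let $x\in\mathcal F_P$. By compactness of the sublevel sets, $f$ attains its minimum over the face $\{x'\in\mathcal F_P:\mathcal A(x')\supseteq\mathcal A(x)\}$. The KKT conditions on this face show that the minimizer is stationary. By Assumption 2, the vectors $a_i$, $i\in\mathcal A(x)$, are therefore independent. Hence $A^Tv=0$ and $Sv=0$ force $v=0$, that is, $G(x):=AA^T+S^2\succ0$. Define
$$
u(x):=G(x)^{-1}A\nabla f(x).
$$
For every $v\in\mathbb R^m$,
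$$
v-u(x)=G(x)^{-1}\big[A\big(A^Tv-\nabla f(x)\big)+S(Sv)\big]. \tag{14}
$$

(i) By (14), any multiplier of $x$ equals $u(x)$. Let $x$ and $x'$ be stationary with the same active set, and put $p:=x-x'$ and $v:=u(x)-u(x')$. Then $Hp=A^Tv$, and $v$ is supported on the active set, where $Ap$ vanishes. So $p^THp=0$, whence $A^Tv=Hp=0$ and $v=0$. There are finitely many active sets.

(ii) The matrices $G(x)^{-1}$ and $S$ are bounded on $L$. By (9) and (10), $A^Ty-\nabla f(x)$ and $Sy$ are $O(\|d\|)$, so (14) gives the claim for $y$. In particular $y$ and $\Delta\lambda^{\rm a}_Q$ are bounded. By (8)–(10), $A^T\tilde y-\nabla f(x)$ and $S\tilde y$ are then $O(\|d\|)$ too, and (14) applies again.

(iii) By (ii), $y^k\to u(\hat x)$ along the subsequence. Pass to the limit in $A^Ty-\nabla f(x)=O(\|d\|)$ and $Sy=O(\|d\|)$. $\square$

**Proposition 1.** *Under Condition CSR(i), at least one of the sequences $\{(x^k,\lambda^k)\}$ and $\{(x^k,\tilde\lambda^k)\}$ has a limit point in $\mathcal F^*$.*

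*Proof.* Suppose neither does. The bounded sequence $\{(x^k,\lambda^k)\}$ then stays away from $\mathcal F^*$, and $E(x^k,\lambda^k)$ stays away from zero. So the matrices $W_k$ are uniformly positive definite, and $\{d^k\}$ is bounded by (3).

The slacks $s_i^k$ with $i\notin Q_k$ are bounded away from zero. Otherwise some fixed $i$ would lie outside $Q_k$ along a subsequence on which $x^k$ converges and $s_i^k\to0$, contrary to Condition CSR(i). We now apply Lemma 1(ii) to the whole sequence, in four steps.

*(a) The numbers $\chi_k$ and $\lambda_i^k$ are bounded away from zero.* Suppose $\chi_k\to0$ and $x^k\to\hat x$ along a subsequence. On it, $d^k\to0$ and $[y^k]_-\to0$. By Lemma 1, $\hat x$ is stationary, $u(\hat x)\ge0$, and
$$
(x^{k+1},\tilde\lambda^{k+1})\to(\hat x,u(\hat x))\in\mathcal F^*,
$$
which was excluded. This proves the claim for $\chi_k$, and (7) gives it for $\lambda_i^k$.

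*(b) $d^k\to0$.* For $i\in Q_k$, inequality (11) and $t(1+t)\ge-\frac14$ give
$$
-\Delta s_i^k/s_i^k\le\tilde y_i^k/\lambda_i^k+\tfrac14 .
$$
The right side is bounded by (a) and Lemma 1(ii). For $i\notin Q_k$ the ratio is bounded because $\Delta s^k$ is bounded and $s_i^k$ stays away from zero. By (12), $\alpha_{\rm p}^k$ is bounded away from zero. Summing (13) gives $\sum_k\|d^k\|^2<\infty$.

*(c) $y^k$ and $\tilde y^k$ converge to a common limit $\hat u$.* By (b) and Lemma 1(iii), every limit point of $\{x^k\}$ is stationary. The bounded sequence $\{u(x^k)\}$ therefore has finitely many limit points, by Lemma 1(i). Its increments tend to zero, because $x^{k+1}-x^k\to0$ and $u$ is uniformly continuous on $L$. Eventually it lies in small separated neighborhoods of these limit points and cannot jump between them, so it converges. Lemma 1(ii) gives the claim.

*(d) The contradiction.* By (a) and (b), $[y^k]_-\not\to0$, so $\hat u_i<0$ for some $i$. For large $k$, both $y_i^k$ and $\tilde y_i^k$ are negative. Then $i\in Q_k$ and $t_i^k=-y_i^k/\lambda_i^k>0$, so (11) gives $\Delta s_i^k>0$. The positive sequence $\{s_i^k\}$ is thus eventually increasing. But (10) gives $s_i^k=-\lambda_i^ka_i^Td^k/y_i^k\to0$. $\square$

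**Proof of Theorem 1(i), (iii) and (iv).** By Proposition 1, some limit point of $\{x^k\}$ is optimal. Since $f(x^k)$ decreases, all limit points are optimal, and (i) follows from compactness of $L$. Under Assumption 3 this means $x^k\to x^*$, and Condition CSR(ii) gives (iii). Finally, Proposition 1 and continuity of $E$ show that every infinite run satisfies
$$
\liminf_{k\to\infty}\ \min\{E(x^k,\lambda^k),E(x^k,[\tilde\lambda^k]_+)\}=0 .
$$
When $\varepsilon>0$, Step 1 therefore rules out an infinite run. This is (iv). $\square$

## B Proof of Theorem 1(ii), Theorem 2 and Corollary 1

The next estimate does not require $\lambda$ to be near $\lambda^*$. For that reason it serves both theorems.

**Proposition 2.** *Let Assumption 3 hold and let $\eta\in(0,1)$. There are $\rho_0,C>0$ such that every iteration with*
$$
\|x-x^*\|\le\rho_0,\qquad Q\supseteq\mathcal I,\qquad \lambda_i\le1/\eta\ \ \text{for all }i,\qquad\lambda_i\ge\eta\ \ \text{for }i\in\mathcal I
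$$
*satisfies*
$$
\|x^+-x^*\|+\|\tilde\lambda^+-\lambda^*\|+\|\lambda^+-\xi^*\|\le C\min\big\{\|x-x^*\|,\ \|(x-x^*,\lambda-\lambda^*)\|^2\big\}. \tag{15}
$$

*Proof.* Put $s^*:=Ax^*-b$ and
$$
r:=\|x-x^*\|,\qquad\zeta:=\|(x-x^*,\lambda-\lambda^*)\|,\qquad e:=\min\{r,\zeta^2\}.
$$
Take $\rho_0\le1$ so small that $s_i\ge s_i^*/2>0$ for $i\notin\mathcal I$. All $O(\cdot)$ terms below are uniform over the iterations in the statement. Since $\zeta$ is bounded and $e\le r\le\zeta$, we have $r\zeta=O(e)$. Since $E$ is Lipschitz and vanishes at $(x^*,\lambda^*)$, we have $\varrho=O(\zeta)$.

*(a) The error equation.* Let
$$
J:=\begin{bmatrix}W&-A_Q^T\\ \Lambda_QA_Q&S_Q\end{bmatrix}.
$$
Consider this matrix at $x=x^*$, for any $\varrho\in[0,1]$ and any $\lambda\ge0$ obeying the stated bounds. If $J(p,v)=0$, the second block row gives $A_{\mathcal I}p=0$ and $v_i=-\lambda_ia_i^Tp/s_i^*$ for $i\in Q\setminus\mathcal I$. The first block row then gives
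$$
p^THp\le p^TWp=v^TA_Qp\le0 .
$$
Hence $p=0$, so $v$ vanishes off $\mathcal I$ and $A_{\mathcal I}^Tv_{\mathcal I}=0$, whence $v=0$. Thus $J$ is nonsingular on a compact set of parameters, for each of finitely many $Q$. For small $\rho_0$, it follows that $J^{-1}=O(1)$.

By (9), (10) and the KKT conditions at $(x^*,\lambda^*)$,
$$
J\begin{bmatrix}x+\Delta x-x^*\\(\tilde y-\lambda^*)_Q\end{bmatrix}
=\begin{bmatrix}\varrho R(x-x^*)\\ \big((\lambda_i-\lambda_i^*)(s_i-s_i^*)+\gamma\sigma\mu-\gamma\Delta s_i^{\rm a}\Delta\lambda_i^{\rm a}\big)_{i\in Q}\end{bmatrix}. \tag{16}
$$
The same identity holds with $(d,y,0)$ in place of $(\Delta x,\tilde y,\gamma)$. Here we use that $y$, $\tilde y$ and $\lambda^*$ vanish off $Q$.

*(b) The directions.* The version of (16) for $(d,y)$ gives
$$
x+d-x^*=O(r\zeta),\qquad y-\lambda^*=O(r\zeta).
$$
Hence $d=O(r)$, $\Delta x=O(r)$ and $\Delta\lambda_Q^{\rm a}=O(\zeta)$. As $\lambda^*\ge0$ and $\nu\ge2$, also $\chi=O(r^2)=O(e)$. Moreover,
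$$
t_i=O(r)\ \ (i\notin\mathcal I),\qquad 1+t_i=-\Delta\lambda_i^{\rm a}/\lambda_i=O(\zeta)\ \ (i\in\mathcal I). \tag{17}
$$
The ratio test gives $1-\alpha^{\rm a}=O(\zeta)$, so $\gamma\sigma\mu=O(\zeta^3)$. By (8), also $\gamma\sigma\mu=O(r)$. The right side of (16) is therefore $O(e)$, and
$$
x+\Delta x-x^*=O(e),\qquad\tilde y-\lambda^*=O(e),\qquad\Delta\lambda_Q=O(\zeta). \tag{18}
$$

*(c) The step lengths.* For $i\notin\mathcal I$ we have $\Delta s_i/s_i=O(r)$. For $i\in\mathcal I$, (11), (17) and (18) give
$$
-\frac{\Delta s_i}{s_i}\le1+\frac{\Delta\lambda_i}{\lambda_i}+|t_i(1+t_i)|=1+O(\zeta).
$$
On the dual side, for $i\in\mathcal I$ we have $-\tilde y_i/\lambda_i\le|\tilde y_i-\lambda_i^*|/\eta=O(r)$. For $i\in Q\setminus\mathcal I$, (11) and (17) give
$$
-\frac{\tilde y_i}{\lambda_i}\le\frac{\Delta s_i}{s_i}+|t_i(1+t_i)|=O(r).
$$
By (12), $1-\alpha_{\rm p}=O(\zeta)$ and $1-\alpha_{\rm d}=O(r)$.

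*(d) The update.* Combining (18) with (c),
$$
x^+-x^*=(x+\Delta x-x^*)-(1-\alpha_{\rm p})\Delta x=O(e),
$$
$$
\hat\lambda_i-\lambda_i^*=(\tilde y_i-\lambda_i^*)-(1-\alpha_{\rm d})\Delta\lambda_i=O(e)\qquad(i\in Q).
$$
By (6), $|\lambda_i^+-\xi_i^*|\le|\hat\lambda_i-\lambda_i^*|+\chi$ for every $i$. So $\lambda_Q^+-\xi_Q^*=O(e)$. Since $s^+-s^*=O(e)$ and $s_i^*\xi_i^*=0$, it follows that $\mu^+=O(e)$.

For $i\notin Q$ we have $\lambda_i^*=0$ and, after reducing $\rho_0$ if necessary, $s_i^+\ge s_i^*/2$. Hence $\hat\lambda_i=\mu^+/s_i^+=O(e)$, and $\lambda_i^+-\xi_i^*=O(e)$ for these indices too. $\square$

**Proof of Theorem 1(ii).** By (i) and (iii), $x^k\to x^*$ and $Q_k\supseteq\mathcal I$ for large $k$. By (7) and Proposition 2, it suffices to show that $\lambda_i^k$ is bounded away from zero for each $i\in\mathcal I$.

Fix such an $i$. We have $u(x^k)\to u(x^*)=\lambda^*$ and $\|d^k\|^\nu\le\chi_k$. By Lemma 1(ii), there is $\bar\chi\in(0,1)$ such that, for large $k$, $\chi_k<\bar\chi$ implies $\tilde y_i^k\ge\lambda_i^*/2$. In that case
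$$
\hat\lambda_i^k=(1-\alpha_{\rm d}^k)\lambda_i^k+\alpha_{\rm d}^k\tilde y_i^k\ge\min\{\lambda_i^k,\lambda_i^*/2\}.
$$
If instead $\chi_k\ge\bar\chi$, then $\lambda_i^{k+1}\ge\min\{\bar\chi,\underline\lambda\}$. In both cases (6) yields
$$
\lambda_i^{k+1}\ge\min\{\lambda_i^k,\ \lambda_i^*/2,\ \bar\chi,\ \underline\lambda\}
$$
for large $k$, and the bound follows by induction. $\square$

**Proof of Theorem 2 and Corollary 1.** Here $\xi^*=\lambda^*$. Choose $\eta\in(0,1)$ with $\eta<\lambda_i^*$ for $i\in\mathcal I$ and $\lambda_i^*<1/\eta$ for all $i$. For small $\rho$, Proposition 2 applies and (15) gives Theorem 2. By Theorem 1(ii) and (iii), the hypotheses of Theorem 2 hold at every sufficiently late iteration, which gives the corollary. $\square$

**Remark (the choice of $\gamma$).** Suppose the last term in (5) is omitted at some or all iterations. This includes the convention that $\gamma=1$ whenever $\Delta x^{\rm c}=0$. The only fact lost is $\gamma\sigma\mu\le\tau\|d\|$. It was used only in the form $\gamma\sigma\mu=O(\|d\|)$, in Lemma 1(ii) and Proposition 2, and we show that this estimate still holds wherever it was needed.

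In Proposition 2, and in both applications of Lemma 1(ii) to $\tilde y$, the quantities $x$, $\lambda$, $y$ and $G(x)^{-1}$ are bounded and the slacks outside $Q$ are bounded away from zero. None of this depends on the lost inequality. (In Proposition 2, $G(x)^{-1}$ is bounded for small $\rho_0$ because $A_{\mathcal I}$ has full row rank.)

The vector $v:=\tilde y-y$ vanishes off $Q$. By (9) and (10),
$$
A^Tv=O(\|d\|),\qquad s_iv_i=\gamma\sigma\mu+O(\|d\|)\quad(i\in Q).
$$
Since $v=G(x)^{-1}(AA^Tv+S^2v)$, we get $\|v\|\le C'(\gamma\sigma\mu+\|d\|)$ for a constant $C'>0$. If $s_i\le1/(2C')$ for some $i\in Q$, then
$$
\gamma\sigma\mu\le s_i\|v\|+O(\|d\|)\le\tfrac12\gamma\sigma\mu+O(\|d\|).
$$
Otherwise all slacks are bounded away from zero, so every $t_i$ is $O(\|d\|)$ and $\sigma\le1-\alpha^{\rm a}=O(\|d\|)$. In either case $\gamma\sigma\mu=O(\|d\|)$, and Theorems 1 and 2 and Corollary 1 remain valid.
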